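\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\cX{{\mathcal X}}
\def\cM{{\mathcal M}}
\def\bE{{\mathbb E}}

\title{Computing the Feedback Capacity of the Ternary Ising Channel by Counting Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the formula of Aharoni, Sabag and Permuter for the feedback capacity of the ternary Ising channel, whose output is its current or its previous input with equal probability.
The proof applies unchanged to alphabets of two to eight symbols, the range in which the formula is known.
The new part is the converse.
Each switch of the input costs one bit of noise and closes a constant block of the output, and the length of this block is odd with probability one half, whatever the encoder does.
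Counting output words by their numbers of runs and of odd runs then gives the exact upper bound.
No dynamic program, auxiliary graph or Bellman equation is needed.
For completeness, we also analyze the known coding scheme that attains the bound.
\end{abstract}

\section{Introduction}

The Ising channel of Berger and Bonomi \cite{BB} is a basic model of intersymbol interference, and one of the few finite state channels whose feedback capacity is known in closed form.
Such capacities are usually found by passing from a multi-letter expression to a Markov decision process (MDP) \cite{PCVW}.
In this way Elishco and Permuter \cite{EP} solved the binary Ising channel, and they also found an optimal coding scheme.

Aharoni, Sabag and Permuter \cite{ASP19} determined the feedback capacity for the ternary alphabet (Ising3).
They used reinforcement learning to discover a six-node graph, and outlined a converse that solves the convex program given by the $Q$-graph bound \cite{SPP} for this graph.
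Their later paper \cite{ASP22} extends the formula to alphabets of size at most eight; see also the survey \cite[Sec.~4.6.4]{survey}.
Its converse is the simplest earlier one that we know of.
It inserts a graph-based test distribution into the duality bound for channels with feedback (see \cite{HSAP}), which produces a finite MDP, and then solves the Bellman equation of that MDP.

We prove the converse, for the same alphabet sizes, directly from Fano's inequality and two short lemmas.
The first says that if the input switches $K$ times, then the noise entropy is $\bE[K]$ bits, the output has at most $K+1$ runs, and on average at most $\bE[K]/2+1$ of these runs have odd length.
The second counts the words with given numbers of runs and of odd runs.
When the two are combined, $\bE[K]$ cancels and the capacity formula remains.
There is no test distribution or value function to guess and verify, and the maximizer in the formula plays no part in the converse.

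The formula and the coding scheme are due to \cite{EP,ASP19,ASP22}; our contribution is the proof of the converse.
The map that we use for counting is essentially the decoder of those papers.
Describing a channel through its action on runs is a familiar idea, used for bit-shift channels \cite{SZ} and sticky channels \cite{Mitz}.
Run counts have also been used to bound the output entropy of the deletion channel \cite{Pap}.

Section \ref{sec:pre} defines the problem, and Section \ref{sec:main} states the results and the coding scheme.
The two lemmas are in Section \ref{sec:runs}.
Section \ref{sec:analytic} derives the theorems, and Section \ref{sec:conc} concludes.

\section{Notation and Problem Definition}\label{sec:pre}

\subsection{Notation}
The alphabet $\cX$ has $q\ge2$ symbols, and $y^n=(y_1,\dots,y_n)$.
Logarithms are to base $2$, and $H_2$ is the binary entropy function.
A \emph{run} of a word is a maximal nonempty interval of equal symbols, and it is \emph{odd} if its length is odd.
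We write $r(y^n)$ for the number of runs of $y^n$, and $d(y^n)$ for the number of odd runs.

Apart from basic properties of entropy and the inequalities of Fano and Chebyshev, we use only the standard estimate \cite[Ch.~11]{CT}
\begin{equation}\label{eqn:binom}
 \frac{2^{kH_2(j/k)}}{k+1}\le\binom{k}{j}\le 2^{kH_2(j/k)},
\end{equation}
valid for integers $k\ge1$ and $0\le j\le k$.

\subsection{Ising channel}
Let $B_1,B_2,\dots$ be independent fair bits, independent of the message.
The channel maps inputs $X_t\in\cX$ to outputs
\begin{equation}\label{eqn:channel}
 Y_t=X_{t-B_t},\qquad t\ge1,
\end{equation}
where $X_0=s_0$ is a fixed initial state known at both ends.
Thus the state is the previous input, and the output equals the input or the state with probability $1/2$ each.
The Ising3 channel is the case $q=3$.

\subsection{Feedback capacity}
In a \emph{feedback code} of length $n$, the message $M$ is uniform on a finite set $\cM$, each $X_t$ is a function of $(M,Y^{t-1})$, and the decoder estimates $M$ from $Y^n$ with error probability $P_e$.
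The feedback capacity $C_{fb}$ is the supremum of $\liminf_n\frac1n\log|\cM|$ over sequences of codes with $P_e\to0$.

\section{Main Results}\label{sec:main}
Throughout the paper,
\begin{equation}\label{eqn:R}
 R=\max_{p\in[0,1]}2\,\frac{H_2(p)+(1-p)\log(q-1)}{p+3}.
\end{equation}
The following is \cite[Thm.~3]{ASP19}, together with its extension in \cite{ASP22}.

\begin{theorem}\label{thm:cap}
For $2\le q\le8$, the Ising channel has $C_{fb}=R$.
In particular, for the Ising3 channel,
\begin{equation*}
 C_{fb}=\max_{p\in[0,1]}2\,\frac{H_2(p)+1-p}{p+3}\approx0.961227,
\end{equation*}
and the maximum is attained at $p\approx0.263805$.
\end{theorem}

The converse comes from a bound that holds at every length.

\begin{theorem}\label{thm:converse}
For $2\le q\le8$, every feedback code of length $n$ satisfies
\begin{equation*}
 I(M;Y^n)\le nR+2\log(n+1)+3.
\end{equation*}
\end{theorem}

The direct part, which is \cite[Thm.~4]{ASP19}, holds for all alphabets.

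\begin{theorem}\label{thm:scheme}
For every $q\ge2$, the variable-length scheme below makes no errors, and its rate (message bits divided by expected duration) can be made to approach $R$.
Moreover, $C_{fb}\ge R$.
\end{theorem}

The scheme is that of \cite{EP,ASP19}, with the messages restricted to words having a fixed number of changes.

\smallskip
\noindent\textbf{Code construction and initialization:}
Fix integers $k\ge1$ and $0\le j\le k$, and put $\nu_0=\hat\nu_0=s_0$.
The messages are the words $\nu^k\in\cX^k$ in which $\nu_i\ne\nu_{i-1}$ for exactly $j$ indices $i\in\{1,\dots,k\}$.
Their number is
\begin{equation*}
 W(k,j)=\binom kj(q-1)^j.
\end{equation*}

\noindent\textbf{Encoder:}
For $i=1,\dots,k$, send $\nu_i$.
If the resulting output is $\nu_{i-1}$, send $\nu_i$ once more.

\smallskip
\noindent\textbf{Decoder:}
For $i=1,\dots,k$, read an output.
If it differs from $\hat\nu_{i-1}$, take it as $\hat\nu_i$.
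Otherwise, read the next output and take that as $\hat\nu_i$.

\begin{remark}
Theorem \ref{thm:cap} also holds when $s_0$ is not known.
The converse covers codes that ignore $s_0$, and one extra channel use sets the state to an agreed symbol.
\end{remark}

\section{Runs and their Parities}\label{sec:runs}
Both lemmas in this section hold for every $q\ge2$.

\subsection{The runs of the channel output}
Fix a feedback code of length $n$.
Call $t\in\{1,\dots,n\}$ a \emph{switch} if $X_t\ne X_{t-1}$, and let $K$ be the number of switches.

\begin{lemma}\label{lem:channel}
Every feedback code satisfies
\begin{align}
 H(Y^n|M)&=\bE[K],\label{eqn:noise}\\
 r(Y^n)&\le K+1,\label{eqn:runs}\\
 \bE[d(Y^n)]&\le\tfrac12\bE[K]+1.\label{eqn:odd}
\end{align}
\end{lemma}

\begin{proof}
The pair $(M,Y^{t-1})$ determines $X_{t-1}$ and $X_t$.
Given this pair, $Y_t$ is uniform on two symbols if $t$ is a switch, and is constant otherwise.
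The chain rule gives \eqref{eqn:noise}.

Let $t_1<\dots<t_K$ be the switches.
The $i$th switch reaches the output at time
\begin{equation*}
 \tau_i=t_i+B_{t_i},
\end{equation*}
in the sense that $t-B_t\ge t_i$ if and only if $t\ge\tau_i$.
Put $\tau_0=1$ and $\tau_{K+1}=n+1$.
The $\tau_i$ are nondecreasing, so they cut $\{1,\dots,n\}$ into $K+1$ \emph{blocks} $[\tau_{i-1},\tau_i)$, some of which may be empty.
By \eqref{eqn:channel}, all outputs in the $i$th block are copied from the $i$th run of $(X_0,\dots,X_n)$, and so they are equal.
Hence every run of $Y^n$ is a union of blocks, which gives \eqref{eqn:runs}.
It also follows that every odd run contains a block of odd length.

A switch $t=t_i$ closes the $i$th block, whose length is
\begin{equation*}
 (t-\tau_{i-1})+B_t.
\end{equation*}
For fixed $t$, the pair $(M,B^{t-1})$ determines whether $t$ is a switch and, if it is, the value of $t-\tau_{i-1}$.
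The fair bit $B_t$ is independent of this pair.
Therefore
\begin{multline*}
 \Pr(t\text{ is a switch and closes a block of odd length})\\
 =\tfrac12\Pr(t\text{ is a switch}).
\end{multline*}
Summing over $t$, and adding $1$ for the last block, gives \eqref{eqn:odd}.
\end{proof}

For example, let $s_0=0$ and $X^7=0122200$, so that the switches are $2,3,6$.
If $(B_2,B_3,B_6)=(1,0,1)$, then $Y^7=0022220$.
The four blocks carry $00$, the empty word, $2222$ and $0$.

\subsection{Counting words by their runs}
The definition of $R$ enters the count through one inequality.
Taking $p=1-j/k$ in \eqref{eqn:R} and using \eqref{eqn:binom}, we get
\begin{align}
 \log W(k,j)&\le k\left[H_2(p)+(1-p)\log(q-1)\right]\nonumber\\
 &\le kR\,\frac{p+3}{2}=R\Big(2k-\frac j2\Big).\label{eqn:W}
\end{align}

\begin{lemma}\label{lem:count}
At most $2^{1+nR+(1-R/2)r+Rd}$ words in $\cX^n$ have exactly $r$ runs and exactly $d$ odd runs.
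\end{lemma}

\begin{proof}
Given such a word, shorten each run from its length $\ell$ to $\lceil\ell/2\rceil$.
The result has length $k=(n+d)/2$ and still has $r$ runs.
The number of words of length $k$ with $r$ runs is
\begin{equation*}
 q(q-1)^{r-1}\binom{k-1}{r-1}\le2W(k,r).
\end{equation*}
The original word is determined by the shortened word and the $r$ parities of the original run lengths.
So there are at most $2^{1+r}W(k,r)$ original words, and \eqref{eqn:W} gives $\log W(k,r)\le R(n+d-r/2)$.
\end{proof}

\section{Analytic Solution for the Ising Channel}\label{sec:analytic}

\subsection{Upper bound -- Proof of Theorem \ref{thm:converse}}
The expression $H_2(p)+(1-p)\log(q-1)$ is the entropy of a distribution on $q$ symbols, so it is at most $\log q$.
Hence, for $q\le8$,
\begin{equation}\label{eqn:Rle2}
 0\le R\le\tfrac23\log q\le2.
\end{equation}
The pair $(r(Y^n),d(Y^n))$ takes at most $(n+1)^2$ values, and Lemma \ref{lem:count} bounds the number of possible words for each value.
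Writing $c_n=2\log(n+1)+1$, we obtain
\begin{align*}
 &H(Y^n)-nR-c_n\\
 &\qquad\le\Big(1-\frac R2\Big)\bE[r(Y^n)]+R\,\bE[d(Y^n)]\\
 &\qquad\le\Big(1-\frac R2\Big)\big(\bE[K]+1\big)+R\Big(\frac{\bE[K]}2+1\Big)\\
 &\qquad=\bE[K]+1+\frac R2\\
 &\qquad\le H(Y^n|M)+2.
\end{align*}
The second inequality uses \eqref{eqn:runs} and \eqref{eqn:odd}, both coefficients being nonnegative by \eqref{eqn:Rle2}.
The last uses \eqref{eqn:noise} and \eqref{eqn:Rle2}.
Thus $I(M;Y^n)\le nR+c_n+2$.\hfill$\square$

\subsection{Coding scheme -- Proof of Theorem \ref{thm:scheme}}
When the encoder begins $\nu_i$, the state is $\nu_{i-1}$.
An output different from $\nu_{i-1}$ must therefore be $\nu_i$.
Otherwise $\nu_i$ is repeated, and the second output is $\nu_i$ with certainty.
By induction on $i$, the decoder stays in step with the encoder and $\hat\nu_i=\nu_i$.

A symbol with $\nu_i=\nu_{i-1}$ takes two channel uses.
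Each of the other $j$ symbols takes one or two, with equal probability given the past.
For every message, the duration is therefore $L=2k-Z$, where $Z$ is binomial with parameters $(j,1/2)$.
Let $p$ attain the maximum in \eqref{eqn:R}, and take $j=\lfloor(1-p)k\rfloor$.
By \eqref{eqn:binom}, as $k\to\infty$,
\begin{equation*}
 \frac{\log W(k,j)}{\bE[L]}\to\frac{H_2(p)+(1-p)\log(q-1)}{2-(1-p)/2}=R.
\end{equation*}

To obtain a code of a given large length $n$, choose the largest $k$ with $\bE[L]+k^{2/3}\le n$, and pad or truncate the transmission to $n$ symbols.
Then $\bE[L]/n\to1$, so the rate still tends to $R$.
An error requires $L>n$, and by Chebyshev's inequality this has probability at most $(j/4)\,k^{-4/3}\to0$.
Hence $C_{fb}\ge R$.\hfill$\square$

\subsection{Feedback capacity -- Proof of Theorem \ref{thm:cap}}
By Fano's inequality and Theorem \ref{thm:converse},
\begin{equation*}
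 (1-P_e)\log|\cM|\le nR+2\log(n+1)+4.
\end{equation*}
So $C_{fb}\le R$, and Theorem \ref{thm:scheme} gives equality.

It remains to evaluate the maximum.
Let $a\in(0,1)$ be the unique solution of $1-a=(q-1)a^{3/4}$, which is the quartic equation of \cite{EP,ASP22} in another form.
We have $H_2(p)\le-p\log a-(1-p)\log(1-a)$, with equality exactly at $p=a$.
Substituting for $1-a$ turns this into
\begin{equation*}
 H_2(p)+(1-p)\log(q-1)\le\frac{p+3}4\log\frac1a.
\end{equation*}
Thus the maximizer in \eqref{eqn:R} is $a$, and $R=\frac12\log\frac1a$.
For $q=3$, this gives $a\approx0.263805$ and $R\approx0.961227$.\hfill$\square$

\section{Conclusions}\label{sec:conc}
We obtained the feedback capacity of the Ising channel with two to eight symbols by counting runs.
Feedback lets the encoder decide when to switch, but gives it no control over the parity of the block that the switch closes.
This fact takes the place of the optimization over feedback strategies in the earlier proofs.

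The assumption $q\le8$ is used only to ensure $R\le2$ in \eqref{eqn:Rle2}.
When $R>2$, the coefficient of $r$ in Lemma \ref{lem:count} is negative, so the upper bound \eqref{eqn:runs} on the number of runs no longer helps.
For $q>8$ we claim only the lower bound of Theorem \ref{thm:scheme}.

\end{document}
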